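\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\bm{A}}
\newcommand{\OMP}{\mathrm{OMP}_{T_0}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp measurement threshold for sparse signals with partial support information via weighted $\ell_1$ minimization and orthogonal matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many Gaussian measurements are needed when one sensing matrix has to recover every $k$-sparse signal in $\R^n$ from every prior support with $g<k$ true indices and $b$ wrong indices. Let $K=k+b=o(n)$ and $s=k-g$. We show that weighted $\ell_1$ minimization with zero weight on the prior support has a sharp threshold at
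\[
m^*=K+\frac{2s}{z}\log\frac nK,
\]
where $z$ solves an explicit equation depending only on $K/s$. If $K/s\to\infty$, then
\[
m^*\sim K\Big(1+\frac{2\log(n/K)}{\log(K/s)}\Big),
\]
so an accurate prior can remove the logarithmic factor even when it is chosen with knowledge of the matrix. In this regime, for $K\leq n^{1-a}$ with fixed $a>0$, orthogonal matching pursuit started from the prior support has the same threshold. Moreover, we find its threshold for every limit $N$ on the number of iterations with $N/s\to\infty$. Finally, no sensing matrix lowers the threshold of weighted $\ell_1$ minimization by more than an absolute constant factor.
\end{abstract}

\section{Introduction}

Compressive sensing studies the reconstruction of a sparse vector from few linear measurements. The model is
\begin{equation}\label{model}
\bm y=\A\bm x+\bm e,
\end{equation}
where $\A\in\R^{m\times n}$ is the sensing matrix, the signal $\bm x$ has support $T$ of size $k$, and $\bm e$ is noise. We take $\bm e=\bm0$ unless stated otherwise. Many recovery guarantees use the following notion of Cand\`es and Tao \cite{CT}.

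\begin{defi}
The restricted isometry constant $\delta_k$ of $\A$ is the least $\delta\geq0$ such that $\big|\|\A\bm h\|_2^2-\|\bm h\|_2^2\big|\leq\delta\|\bm h\|_2^2$ for every $\bm h$ with at most $k$ nonzero entries.
\end{defi}

In dynamic imaging and similar problems, the decoder also receives an estimate $T_0$ of $T$, such as the support of the previous frame. This prior support contains $g=|T\cap T_0|<k$ true indices and $b=|T_0\setminus T|$ wrong ones. The basic question is how many measurements it saves. The matrix is usually fixed before the prior is known, and the prior may have been computed from data taken with the same matrix. We therefore ask for guarantees that hold for all signals and all priors at once.

Vaswani and Lu \cite{VL} proposed the weighted $\ell_1$ minimization
\begin{equation}\label{l1}
\min_{\bm w\in\R^n}\|\bm w_{T_0^c}\|_1\quad\text{subject to}\quad\A\bm w=\bm y,
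\end{equation}
which puts weight zero on $T_0$. Restricted isometry conditions for this program, and for other weights, appear in \cite{VL,J,FMSY}. Gaussian phase transitions for a prior fixed in advance are studied in \cite{KXAH,S}. The work closest to ours is that of Mansour and Saab \cite{MS}. They show that $O(k+D\log(en/D))$ Gaussian measurements suffice for one fixed prior with $D\leq k$ errors. Their bound for all priors at once \cite[Corollary 17]{MS} exceeds $2k\log(n/k)$, however accurate the priors are. Without a prior, Donoho and Tanner \cite{DT} obtained the strong threshold $2ek\log(n/k)$ from the expected number of faces of a random polytope.

The greedy counterpart of \eqref{l1} is orthogonal matching pursuit started from $T_0$, denoted by $\OMP$. Herzet et al.\ \cite{HSIG} analyzed it through coherence, and Karahanoglu and Erdogan \cite{KE} through restricted isometry constants. Ge and Chen \cite{GC} proved that
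\begin{equation}\label{GCcond}
\delta_{k+b+1}<\frac1{\sqrt{k-g+1}}
\end{equation}
guarantees recovery in $k-g$ iterations and that this bound is sharp. They also considered when \eqref{GCcond} improves on the condition without a prior, and settled some particular cases. However, \eqref{GCcond} forces $m$ to be at least of order $k\log(n/k)$ even if only one index is missing (see Section \ref{sec5}). To our knowledge, it has remained open how many measurements are really needed to handle all priors.

In this paper we answer this question for Gaussian matrices, including the leading constant. Write
\[
s=k-g,\qquad p=g+b,\qquad K=p+s=k+b,\qquad \rho=\frac ps,\qquad L=\log\frac nK,
\]
and let $\phi(\mu)=\mu-1-\log\mu$. Define $u\in[1/e,1)$ and $z>0$ by
\begin{equation}\label{uz}
z=\phi(u)=ue^{-\rho z},
\end{equation}
and put
\begin{equation}\label{mstar}
m^*=K+\frac{2sL}{z}.
\end{equation}
Assuming only that $K=o(n)$, we prove that with high probability \eqref{l1} recovers all signals from all priors if $m\geq(1+\epsilon)m^*$, and fails for some signal and prior if $m\leq(1-\epsilon)m^*$. For $T_0=\emptyset$ we have $z=1/e$, in agreement with \cite{DT}. For $\rho\to\infty$ we have
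\[
m^*\sim K+\frac{2K\log(n/K)}{\log(K/s)}.
\]
For example, if $k=n^{1/2}$ and the prior misses $n^{1/4}$ true indices and contains as many wrong ones, then the threshold is asymptotically $5k$.

For $\OMP$ with at most $N$ iterations, where $\rho\to\infty$ and $N/s\to\infty$, the threshold is
\begin{equation}\label{mN}
m_N=K+\frac{2K\log(n/K)}{\log(\min\{N,K\}/s)}.
\end{equation}
Here our proof of necessity assumes $K\leq n^{1-a}$ for a fixed $a>0$. Thus $\OMP$ matches \eqref{l1} with $K$ iterations, and further iterations do not lower its threshold. Sufficiency of \eqref{mN} follows from a theorem of Zhang \cite{Z} and a small ball estimate. Necessity requires a prior that hides the missing columns from the algorithm for its whole run.

Section \ref{sec2} fixes notation and constructs unfavorable priors. Section \ref{sec3} proves the threshold \eqref{mstar}, and Section \ref{sec4} proves \eqref{mN}. Section \ref{sec5} treats arbitrary matrices and determines when a prior lowers the threshold.

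\section{Notations and preliminaries}\label{sec2}

We write $[n]=\{1,\dots,n\}$, $\A'$ for the transpose of $\A$, $\A_i$ for its $i$-th column, and $\A_\Gamma$, $\bm x_\Gamma$ for restrictions to $\Gamma\subseteq[n]$. The orthogonal projection onto the complement of the range of $\A_\Gamma$ is $\bm P_\Gamma^\perp$. A norm without subscript is the Euclidean or operator norm. A standard Gaussian vector or matrix has independent $N(0,1)$ entries, and $\bar\Phi$ is the standard normal upper tail. In Sections \ref{sec3} and \ref{sec4}, $\A$ is standard Gaussian.

All parameters may depend on $n$, and $L\to\infty$. We write ``w.h.p.'' for ``with probability tending to one''. The constants $C$, $c$ and those in $O(\cdot)$ may depend on fixed numbers such as $\epsilon$ and $\eta$. To prove convergence, it suffices to do so along some subsequence of every subsequence. So we may assume that any given nonnegative quantity has a limit in $[0,\infty]$.

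The function $\mu\mapsto\mu e^{-\rho\phi(\mu)}-\phi(\mu)$ is strictly increasing on $(0,1]$, nonpositive at $1/e$ and positive at $1$. Hence \eqref{uz} has a unique solution, which is continuous in $\rho$. Taking logarithms in \eqref{uz} gives
\begin{equation}\label{ident}
1-u+\log z=-(1+\rho)z.
\end{equation}
Since $\rho ze^{\rho z}=\rho u$, we have $\rho z\sim\log\rho$ as $\rho\to\infty$. Consequently, with an absolute constant $C$,
\begin{equation}\label{order}
m^*\leq K+\frac{CKL}{\log(2+\rho)}.
\end{equation}

\begin{center}
Table 1: The $\OMP$ algorithm with at most $N$ iterations\\[4pt]
\begin{tabular}{ll}
\hline
\textbf{Input} & $\bm y$, $\A$, $T_0$, and $N$ (possibly infinite).\\
\textbf{Initialize} & $t=0$, $\Lambda_0=T_0$, $\bm r^{(0)}=\bm P^\perp_{T_0}\bm y$.\\
\textbf{While} & $t<N$ and $\bm r^{(t)}\neq\bm0$:\\
& \quad choose $j$ maximizing $|\langle\A_j,\bm r^{(t)}\rangle|$;\\
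& \quad set $\Lambda_{t+1}=\Lambda_t\cup\{j\}$, $\bm r^{(t+1)}=\bm P^\perp_{\Lambda_{t+1}}\bm y$, and increase $t$.\\
\textbf{Output} & a least squares solution $\hat{\bm x}$ supported in $\Lambda_t$.\\
\hline
\end{tabular}
\end{center}

\begin{defi}
A pair $(\bm x,T_0)$ is admissible if $T=\mathrm{supp}(\bm x)$ satisfies $|T|=k$, $|T\cap T_0|=g$ and $|T_0\setminus T|=b$. A method achieves uniform recovery if, for every admissible pair, $\bm x$ is its only possible output on the input $(\A\bm x,T_0)$.
\end{defi}

We use the following standard facts, in which $\bm\gamma$ is standard Gaussian in $\R^d$.

\begin{itemize}
\item[(F1)] For $0<\mu<1$ we have $\Prob(\|\bm\gamma\|^2\leq\mu d)\leq e^{-d\phi(\mu)/2}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so also $\Prob(\|\bm\gamma-\bm w\|^2\leq\mu d)\leq(e\mu)^{d/2}$ for every $\bm w$.
\item[(F2)] For $r\leq d$, the singular values of a standard Gaussian $d\times r$ matrix are within $\sqrt r+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. For $r\geq2$, the smallest one is at most $t$ with probability at most $\big(et\sqrt d/(d-r+1)\big)^{d-r+1}$; see \cite{CD} and \cite[Proposition A.3]{HMT}.
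\item[(F3)] A nonnegative $1$-Lipschitz function $W$ of a standard Gaussian vector of any dimension satisfies $(\E W^d)^{1/d}\leq\E W+C\sqrt d$. By Urysohn's inequality, a compact convex set $Q\subset\R^d$ satisfies
\[
\vol(Q)\leq\Big(\frac{2\pi e}d\Big)^{d/2}\Big(\frac{\E\max_{\bm w\in Q}\langle\bm w,\bm\gamma\rangle}{\E\|\bm\gamma\|}\Big)^d.
\]
For Gaussian concentration and Urysohn's inequality see \cite{P}.
\end{itemize}

The first lemma is the usual null space criterion; compare \cite{MS}.

\begin{lem}\label{nsp}
The program \eqref{l1} achieves uniform recovery if and only if
\begin{equation}\label{NSP}
\|\bm h_S\|_1<\|\bm h_{(S\cup T_0)^c}\|_1
\end{equation}
for all nonzero $\bm h\in\ker\A$ and all disjoint $S,T_0$ with $|S|=s$ and $|T_0|=p$.
\end{lem}

\begin{proof}
If $S=T\setminus T_0$, then
\[
\|(\bm x+\bm h)_{T_0^c}\|_1-\|\bm x_{T_0^c}\|_1\geq\|\bm h_{(S\cup T_0)^c}\|_1-\|\bm h_S\|_1.
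\]
Equality holds if $x_ih_i\leq0$ and $|x_i|>|h_i|$ for all $i\in S$.
\end{proof}

We also need the well-known lower bound on the inradius of a Gaussian polytope.

\begin{lem}\label{inradius}
Let $\bm B$ be a standard Gaussian $m\times M$ matrix with $M/m\to\infty$. Fix $\eta\in(0,1)$ and let $\tau^2=(2-\eta)\log(M/m)$. Then w.h.p.\ every $\bm r\in\R^m$ satisfies $\|\bm B'\bm r\|_\infty\geq\tau\|\bm r\|$ and can be written as $\bm r=\bm B\bm h$ with $\|\bm h\|_1\leq\|\bm r\|/\tau$.
\end{lem}

\begin{proof}
The half-spaces $\{\bm w:\langle\bm w,\bm r\rangle\geq\tau\}$ with $\|\bm r\|=1$ have Gaussian measure $\beta=\bar\Phi(\tau)\geq(m/M)^{1-\eta/4}$ for large $n$. Their Vapnik--Chervonenkis dimension is at most $m+1$. By the $\varepsilon$-net theorem \cite{BEHW}, the probability that one of them contains no column of $\bm B$ is at most $2(2eM/(m+1))^{m+1}2^{-\beta M/2}$, which tends to zero. The second assertion follows from the first by separation of convex sets.
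\end{proof}

The next three lemmas show that a prior chosen after the matrix can absorb a large part of any given vector. The first is a continuous form of the spread lemma \cite{ALWZ,FKNP}. Its proof adapts the minimal fragment argument of Park and Pham \cite{PP}.

\begin{lem}\label{spread}
Let $\bm X$ be a random $d\times r$ matrix with values in a Borel set $E$. Suppose that, for every nonempty $J\subseteq[r]$, the density of $\bm X_J$ with respect to the standard Gaussian law is at most $D^{|J|}$. Let $V$ consist of $tM$ independent standard Gaussian vectors in $\R^d$, where $t,M$ are positive integers and $M\geq8Dr$. With probability at least $1-8tDr/M$, there is a matrix in $E$ with distinct columns, of which at most $2^{-t}r$ lie outside $V$.
\end{lem}

\begin{proof}
Identify a matrix having distinct columns with its set of columns. Take $\bm X$ independent of $V$, and split $V$ into groups $V_1,\dots,V_t$ of size $M$. Put $r_i=2^{-i}r$. Let $\mathcal H_i$ be the family of sets $Y\subset\R^d$ such that $|Y|\leq r_i$ and $Y\cup V_1\cup\dots\cup V_i$ contains a member of $E$. Then $\bm X\in\mathcal H_0$.

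Condition on $V_1,\dots,V_i$. Call $Y$ critical if $Y\cup V_{i+1}$ contains a member of $\mathcal H_i$ and no proper subset of $Y$ has this property. By minimality, a critical $Y$ is contained in every member of $\mathcal H_i$ that lies in $Y\cup V_{i+1}$.

Suppose first that $Y$ consists of $j\geq1$ new independent standard Gaussian vectors. Given the set $Y\cup V_{i+1}$, the set $Y$ is a uniformly random $j$-subset of it, and at most $2^{r_i}$ choices are critical. So $Y$ is critical with probability at most $2^{r_i}/\binom{M+j}j$. By the density assumption, $\bm X$ has a critical subset of size greater than $r_i/2$ with probability at most
\[
\sum_{j>r_i/2}\binom rjD^j\frac{2^{r_i}}{\binom{M+j}j}\leq\sum_{j\geq1}\Big(\frac{4Dr}M\Big)^j\leq\frac{8Dr}M.
\]
If $\bm X$ contains a member of $\mathcal H_i$, then it contains a critical set, possibly empty. Outside the event just estimated, that set belongs to $\mathcal H_{i+1}$. Hence $\mathcal H_t$ is nonempty with the stated probability.
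\end{proof}

\begin{lem}\label{cancel}
Fix $\eta\in(0,1)$. Suppose that $d\to\infty$, $\lambda=\log(M/r)\to\infty$, $\mu\in(0,1)$, and
\[
(1+\eta)r\leq d=O(r\lambda),\qquad(d-r)\phi(\mu)\leq2(1-\eta)r\lambda.
\]
Then w.h.p., among $M$ independent standard Gaussian vectors in $\R^d$, some set of at most $r$ has a convex combination of squared norm at most $\mu d/r$.
\end{lem}

\begin{proof}
Let $\beta>0$ be a small constant and $\alpha=\big((1-\beta^2)/(1+4\beta)\big)^2$. We may assume that $d/r\to\infty$ (Case 1) or $d=O(r)$ (Case 2). In Case 1 put $\nu=\alpha\mu$ and $\mathcal B=\{(1,\dots,1)'\}$. In Case 2 put $\nu=\alpha\mu/4$ and $\mathcal B=[1,2]^r$.

Draw $\bm c$ uniformly from $\mathcal B$, and let $\bm G$ be an independent standard Gaussian $d\times r$ matrix. Define
\[
\bm\xi=\bm c/\|\bm c\|,\qquad\bm X=\bm G\big(\bm I-(1-\sqrt\nu)\bm\xi\bm\xi'\big).
\]
Given $\bm c$, the rows of $\bm X$ have covariance $\bm I-(1-\nu)\bm\xi\bm\xi'$. For nonempty $J$, put $q=\|\bm\xi_J\|^2$, $\nu_q=1-q(1-\nu)$ and $\bm Y_J=\bm X_J\bm\xi_J/\sqrt q$. Given $\bm c$, we have $\bm Y_J\sim N(\bm0,\nu_q\bm I)$, and the density of $\bm X_J$ relative to the standard Gaussian law is
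\begin{equation}\label{dens}
f_J=\nu_q^{-d/2}\exp\big(-\tfrac12(\nu_q^{-1}-1)\|\bm Y_J\|^2\big).
\end{equation}
By (F2) and the law of large numbers, w.h.p.
\begin{equation}\label{Econd}
\|\bm X\|\leq3\sqrt d,\qquad\|\bm X\bm c\|^2\leq(1+\beta)\nu d\|\bm c\|^2\ \text{ for some }\bm c\in\mathcal B.
\end{equation}
In each case we define $E$ by \eqref{Econd} and one more condition on $\bm X$ that holds w.h.p. We show that $\bm X$, conditioned on $E$, satisfies the assumption of Lemma \ref{spread} with $D=e^{(1-\eta/2)\lambda}$. For large $n$ the conditioning multiplies densities by at most $2$.

\emph{Case 1.} Here $q=|J|/r$. We require $\|\bm Y_J\|^2\geq(1-\beta)\nu_qd$ for all nonempty $J$. This holds w.h.p.\ by (F1), since $2^r=e^{o(d)}$. The condition for $J$ involves only $\bm X_J$. Under it, \eqref{dens} and the convexity of $\phi$ give
\[
\frac2d\log f_J\leq\phi(\nu_q)+\beta(1-\nu_q)\leq q\big(\phi(\nu)+\beta\big)\leq q\big(\phi(\mu)+O(\beta)\big).
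\]
Thus $\log(2f_J)\leq(1-\eta+O(\beta)+o(1))\lambda|J|$, which suffices if $\beta$ is small.

\emph{Case 2.} Here $r\to\infty$. We require that $r-1$ singular values of $\bm X$ be at least $c_0\sqrt r$, where $c_0=(\sqrt{1+\eta}-1)/2$. This holds w.h.p.\ by (F2), because $\bm X$ agrees with $\bm G$ on $\bm\xi^\perp$.

If $|J|\leq(1-\eta/4)r$, then $q\leq\min\{4|J|/r,\,1-\eta/16\}$. Hence $f_J\leq(1-q)^{-d/2}\leq C^{|J|}$ for every $\bm c$, which suffices.

For larger $J$ we bound the density $f$ of the whole matrix, averaged over $\bm c$. We have $\nu\leq1/2$ and $\|\bm c\|^2\leq4r$, and the cube has width at most $\sqrt r$ in every direction. Integrating in the basis of right singular vectors of $\bm X\in E$, we obtain
\[
f(\bm X)\leq\nu^{-d/2}\int_{[1,2]^r}e^{-\|\bm X\bm c\|^2/(16\nu r)}\,d\bm c
\leq\nu^{-d/2}\sqrt r\Big(\frac{16\pi\nu}{c_0^2}\Big)^{(r-1)/2}\leq C^r\mu^{-(d-r+1)/2}.
\]
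Since $\log(1/\mu)\leq\phi(\mu)+1$, the conditioned density is at most $e^{(1-\eta+o(1))r\lambda}$. The same bound holds for its marginals, and it is at most $D^{|J|}$ when $|J|>(1-\eta/4)r$.

In both cases, apply Lemma \ref{spread} with $t=\lceil\log_2(1/(\beta^2\nu))\rceil$ groups of size $\lfloor M/t\rfloor$. As $\phi(\mu)\leq2\lambda/\eta$, we have $t=O(\lambda)$, and the failure probability is $O(\lambda^2e^{-\eta\lambda/2})=o(1)$. We obtain a matrix satisfying \eqref{Econd} with at most $\beta^2\nu r$ columns outside the sample. Delete these columns from the sum $\bm X\bm c$. The remaining sum has norm at most
\[
\|\bm c\|_\infty\big(\sqrt{1+\beta}+3\beta\big)\sqrt{\nu dr}\leq\|\bm c\|_\infty(1+4\beta)\sqrt{\nu dr},
\]
and its coefficients add up to at least $(1-\beta^2)r$. After normalization, its squared norm is at most $\|\bm c\|_\infty^2\nu d/(\alpha r)\leq\mu d/r$.
\end{proof}

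\begin{lem}\label{prior}
Fix $\eta\in(0,1)$. Suppose that $m\to\infty$, $\lambda=\log(M/p)\to\infty$ and $(1+\eta)p\leq m=O(p\lambda)$. Let $M$ independent standard Gaussian columns in $\R^m$ be given, and let $\bm v\neq\bm0$ be independent of them. Then w.h.p.\ some set $T_0$ of $p$ of these columns satisfies
\begin{equation}\label{absorb}
\|\bm P^\perp_{T_0}\bm v\|^2\leq\frac m{m-p}\exp\Big(-\frac{2(1-\eta)p\lambda}{m-p}\Big)\|\bm v\|^2.
\end{equation}
\end{lem}

\begin{proof}
Let $\mu$ be the exponential in \eqref{absorb}, and put $\tau^2=(1-\mu)(m-p)/p$. Then
\[
\frac{m-p}{2p}\phi(\mu)+\frac{\tau^2}2=(1-\eta)\lambda.
\]
So $\lambda_1=(1-\eta/2)\lambda-\tau^2/2$ satisfies $\eta\lambda/2\leq\lambda_1\leq\lambda$ and $(m-p)\phi(\mu)\leq2(1-\eta/2)p\lambda_1$.

Keep the columns whose component along $\bm v/\|\bm v\|$ is at least $\tau$. Their number is binomial with mean $M\bar\Phi(\tau)\geq cMe^{-\tau^2/2}/\sqrt\lambda$, so w.h.p.\ it is at least $\lceil pe^{\lambda_1}\rceil$. Their components in $\bm v^\perp$ are still independent standard Gaussian vectors. Apply Lemma \ref{cancel} to these components with $d=m-1$, $r=p$ and $\eta/2$ in place of $\eta$.

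We obtain a convex combination $\bm w$ of at most $p$ columns. Its component along $\bm v$ is at least $\tau$, and its orthogonal component has squared norm at most $\mu m/p$. Therefore
\[
\sin^2\angle(\bm v,\bm w)\leq\frac{\mu m}{\mu m+(1-\mu)(m-p)}\leq\frac{\mu m}{m-p}.
\]
Any $p$ columns that include those used in $\bm w$ satisfy \eqref{absorb}.
\end{proof}

\section{An optimal recovery threshold for weighted $\ell_1$ minimization}\label{sec3}

Theorem \ref{suff} gives a sufficient number of measurements, and Theorem \ref{nec} shows that it is sharp. In both proofs we distinguish
\[
\text{Case A: }\rho\to\rho_0<\infty,\qquad\text{Case B: }\rho\to\infty.
\]

\begin{thm}\label{suff}
Let $K=o(n)$ and fix $\epsilon\in(0,1)$. If $m\geq(1+\epsilon)m^*$, then w.h.p.\ the program \eqref{l1} achieves uniform recovery.
\end{thm}

\begin{proof}
Adding rows preserves \eqref{NSP}, so we take $m=\lceil(1+\epsilon)m^*\rceil=O(KL)$. Put
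\[
q=\lfloor\epsilon K/2\rfloor,\qquad d=m-K-q+1\geq(1+\epsilon)\frac{2sL}z.
\]

We first reduce failure to finitely many events. Suppose that $\bm h,S,T_0$ violate \eqref{NSP}. Almost surely any $p$ columns are linearly independent, so $\bm h_S\neq\bm0$. Normalize $\|\bm h_S\|_1=1$, and choose signs $\sigma_i$ with $h_i=\sigma_i|h_i|$ for $i\in S$. Form $T_1$ by adding to $T_0$ the indices of the $q$ entries of $\bm h$ of largest modulus outside $S\cup T_0$. With $R=(S\cup T_1)^c$, we have
\[
\bm h_R\in\mathcal C=\{\bm w:\|\bm w\|_1\leq1,\ \|\bm w\|_\infty\leq1/(q+1)\}.
\]
Let $F$ be spanned by the columns of $\A_{T_1}$ and the differences $\sigma_i\A_i-\sigma_j\A_j$ for $i,j\in S$. Almost surely $\dim F^\perp=d$. Let $\bm\Pi$ be the orthogonal projection onto $F^\perp$, and put $\bm\xi=s^{-1/2}\sum_{i\in S}\sigma_i\A_i$. Since $\A_S\bm h_S-\bm\xi/\sqrt s\in F$, the equation $\A\bm h=\bm0$ implies
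\begin{equation}\label{bad}
\bm\Pi\bm\xi\in\sqrt s\,Q,\qquad Q=\bm\Pi\A_R\,\mathcal C.
\end{equation}
The number of triples $(S,\sigma,T_1)$ is at most
\begin{equation}\label{count}
\binom n{K+q}3^{K+q}\leq e^{(1+\epsilon/2+o(1))KL}.
\end{equation}
For a fixed triple, $\bm\xi$ is standard Gaussian, and $\bm\xi$, $F$ and $\A_R$ are independent.

Next we estimate the volume of $Q$. Given $F$, the matrix $\bm B=\bm\Pi\A_R$ is standard Gaussian in an orthonormal basis of $F^\perp$. The function
\[
W(\bm B)=\E_{\bm\gamma}\max_{\bm w\in\mathcal C}\langle\bm B\bm w,\bm\gamma\rangle
\]
is $1$-Lipschitz in the Frobenius norm, because $\mathcal C$ lies in the Euclidean unit ball. The set $\mathcal C$ has at most $(2en/(q+1))^{q+1}$ extreme points, each of norm $(q+1)^{-1/2}$. The usual bound for a maximum of Gaussian variables gives
\[
\E W\leq\sqrt{2\log(2en/(q+1))}\ \E\|\bm\gamma\|=(1+o(1))\sqrt{2Ld}.
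\]
By (F3), it follows that
\begin{equation}\label{volQ}
\E\vol(Q)\leq\Big((1+o(1))\frac{4\pi eL}d\Big)^{d/2}.
\end{equation}

Put $u_0=u$ in Case A and $u_0=0$ in Case B. W.h.p.\ $\|\bm\xi\|^2\geq u_0m$ for all $(S,\sigma)$. Indeed, in Case A, (F1) bounds the exceptional probability by
\[
(2en/s)^se^{-mz/2}\leq e^{s(L+O(1))-(1+\epsilon)sL}=o(1).
\]
When $\|\bm\xi\|^2\geq u_0m$, we have
\[
e^{-\|\bm\xi\|^2/2}\leq e^{-(1-1/L)u_0m/2}\,e^{-\|\bm\xi-\bm\Pi\bm\xi\|^2/(2L)}.
\]
Integrate this bound over $F\times\sqrt s\,Q$ and use \eqref{volQ}. As $m-d\leq2K$ and $m=O(KL)$, the probability that both \eqref{bad} and $\|\bm\xi\|^2\geq u_0m$ hold is at most
\[
e^{-(1-1/L)u_0m/2}L^{(m-d)/2}\Big(\frac s{2\pi}\Big)^{d/2}\E\vol(Q)
\leq\exp\Big(\frac d2\Big[1-u_0+\log\frac{2sL}d\Big]+o(KL)\Big).
\]
We have $2sL/d\leq z$. By \eqref{ident}, the bracket is at most $-(1+\rho)z$ in Case A. In Case B it is at most $1-(1+\rho)z=-(1-o(1))(1+\rho)z$. Since $d(1+\rho)z/2\geq(1+\epsilon)KL$, the probability is at most $e^{-(1+\epsilon-o(1))KL}$. A union bound using \eqref{count} finishes the proof.
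\end{proof}

The proof of sharpness also explains \eqref{uz}. The choice of the missing columns reduces the squared norm of their average by the factor $u$, and the choice of the prior reduces it by a further factor $e^{-\rho z}$. Recovery fails once the result is below $2L$, the squared radius in Lemma \ref{inradius}.

\begin{thm}\label{nec}
Let $K=o(n)$ and fix $\epsilon\in(0,1)$. If $m\leq(1-\epsilon)m^*$, then w.h.p.\ there is an admissible pair $(\bm x,T_0)$ such that $\bm x$ is not the unique solution of \eqref{l1}.
\end{thm}

\begin{proof}
If $m<K$, a kernel vector supported on $K$ indices violates \eqref{NSP}. So assume $m\geq K$, which implies $(1-\epsilon)2sL/z\geq\epsilon K$. Deleting rows preserves failure, so we may increase $m$ to
\[
m=K+\lfloor(1-\epsilon)2sL/z\rfloor.
\]
Then $m=O(KL)$ and
\begin{equation}\label{mp}
m-p\geq\epsilon K,\qquad m-p=(1-\epsilon+o(1))\frac{2sL}z.
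\end{equation}
Split $[n]$ into blocks $\Omega_1,\Omega_2,\Omega_3$, each of size at least $\lfloor n/3\rfloor$. We claim that w.h.p.\ there are an $s$-set $S\subset\Omega_1$, a convex combination $\bm v$ of the columns of $\A_S$, and a $p$-set $T_0\subset\Omega_2$ with
\begin{equation}\label{claim}
\|\bm P^\perp_{T_0}\bm v\|^2\leq(2-\epsilon)L.
\end{equation}

In Case A we have $K=o(m)$, so $m\phi(u)=2(1-\epsilon+o(1))sL$. Lemma \ref{cancel}, applied in $\Omega_1$ with $d=m$, $r=s$ and $\mu=u$, gives $\bm v$ with $\|\bm v\|^2\leq um/s$. There is then w.h.p.\ a set $T_0\subset\Omega_2$ with
\[
\|\bm P^\perp_{T_0}\bm v\|^2\leq(1+o(1))e^{-\rho z}\|\bm v\|^2.
\]
If $\rho_0=0$, any $T_0$ will do. Otherwise we use Lemma \ref{prior} with $\eta=\epsilon/2$ and \eqref{mp}. By \eqref{uz}, the right side is at most $(1+o(1))zm/s=(2-2\epsilon+o(1))L$, which gives \eqref{claim}.

In Case B, fix any $S\subset\Omega_1$ and let $\bm v=s^{-1}\sum_{i\in S}\A_i$. By \eqref{mp}, $m/(m-p)=O(1)$, and w.h.p.\ $\|\bm v\|^2\leq2m/s=O(L/z)$. Apply Lemma \ref{prior} with $\eta=\epsilon/2$. For large $n$, the exponential in \eqref{absorb} is at most $e^{-(1+\epsilon/2)\rho z}=(z/u)^{1+\epsilon/2}$. Since $z\to0$, we get
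\begin{equation}\label{tiny}
\|\bm P^\perp_{T_0}\bm v\|^2=O(Lz^{\epsilon/2})=o(L).
\end{equation}
This proves the claim.

Finally, $\log(|\Omega_3|/m)\sim L$. By \eqref{claim} and Lemma \ref{inradius} with $\eta=\epsilon/2$, w.h.p.\ $\bm P^\perp_{T_0}\bm v=\A_{\Omega_3}\bm w$ with $\|\bm w\|_1<1$. The vector $\bm v-\A_{\Omega_3}\bm w$ lies in the range of $\A_{T_0}$. This relation gives $\bm h\in\ker\A$ with $\|\bm h_S\|_1=1>\|\bm h_{(S\cup T_0)^c}\|_1$, and Lemma \ref{nsp} applies.
\end{proof}

\noindent\textbf{Remark 1.} If $g\geq b$, no weight $\omega\in[0,1]$ on $T_0$ gives a lower threshold; compare \cite[Proposition 10]{MS}. Indeed, suppose that $\bm h,S,T_0$ violate \eqref{NSP}. Let $T$ consist of $S$ and the $g$ indices of $T_0$ where $|h_i|$ is largest. Choose $\bm x$ supported on $T$ with $x_ih_i\leq0$ and $|x_i|>|h_i|$ there. Then the weighted norm of $\bm x+\bm h$ does not exceed that of $\bm x$.

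\section{Analysis on the recovery threshold of the $\OMP$ algorithm}\label{sec4}

In this section we give a sufficient condition and a matching necessary condition for $\OMP$ with at most $N$ iterations. We assume that
\[
H=\frac{\min\{N,K\}}s\to\infty,
\]
so that $m_N=K+2KL/\log H$. If $N/K$ is bounded away from zero, and in particular if $N=\infty$, then $m_N\sim m^*$.

\subsection{A sufficient condition for uniform recovery}

We use the following consequence of \cite[Theorem 2.1]{Z}, with the quadratic objective and the initial set $T_0$. Suppose that
\begin{equation}\label{RE}
\lambda_-\|\bm h\|^2\leq\|\A\bm h\|^2\leq\lambda_+\|\bm h\|^2
\end{equation}
for all $(K+N_0)$-sparse $\bm h$, where $\lambda_->0$. Suppose also that $N_0\geq4s\kappa\log(20\kappa)$ with $\kappa=\lambda_+/\lambda_-$. Then, for every admissible pair and every $\bm e$ in \eqref{model}, the output after $N_0$ iterations satisfies
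\begin{equation}\label{zhang}
\|\hat{\bm x}-\bm x\|\leq\frac{2\sqrt{6\lambda_+}}{\lambda_-}\|\bm e\|.
\end{equation}

\begin{thm}\label{ompsuff}
Let $K=o(n)$ and $H\to\infty$, and fix $\epsilon\in(0,1)$. If $m\geq(1+\epsilon)m_N$, then w.h.p.\ $\OMP$ achieves uniform recovery within $N_0=\lfloor\epsilon\min\{N,K\}/4\rfloor$ iterations. Moreover, for all admissible pairs and all $\bm e$, its output after $N_0$ iterations satisfies
\[
\|\hat{\bm x}-\bm x\|\leq H\,\frac{\|\bm e\|}{\sqrt m}.
\]
\end{thm}

\begin{proof}
Put $r=K+N_0$ and $\zeta=(1+\epsilon/2)/(1+\epsilon)<1$. Then $m-r\geq cm$ and $m-r\geq2(1+\epsilon)KL/\log H$. By (F2), a fixed $m\times r$ submatrix has smallest singular value at most $\sqrt mH^{-\zeta/2}$ with probability at most
\[
(CH^{-\zeta/2})^{m-r+1}\leq e^{-(1+\epsilon/2-o(1))KL}.
\]
Its largest singular value exceeds $\sqrt m+\sqrt r+2\sqrt{KL}$ with probability at most $2e^{-2KL}$. There are at most $e^{(1+\epsilon/4+o(1))KL}$ such submatrices, and $KL\leq m\log H$. So w.h.p.\ \eqref{RE} holds with
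\[
\lambda_-=mH^{-\zeta},\qquad\lambda_+=Cm\log H.
\]
Now $4s\kappa\log(20\kappa)=O(sH^\zeta\log^2H)=o(sH)$, which is less than $N_0$ for large $n$. Both assertions follow from \eqref{zhang}.
\end{proof}

\subsection{A necessary condition for uniform recovery}

One wrong selection does not make $\OMP$ fail, because a later least squares step can assign it the coefficient zero. We have to show that some true index is not selected at any step. We choose the prior so that the average correlation of the missing columns with the residual stays small. We then compare a missing column with a column that is independent of the data.

\begin{thm}\label{ompnec}
Fix $a,\epsilon\in(0,1)$, and let $K\leq n^{1-a}$ and $H\to\infty$. If $m\leq(1-\epsilon)m_N$, then w.h.p.\ there is an admissible pair for which $\OMP$ does not select all of $T\setminus T_0$ within $N$ iterations. The value $N=\infty$ is allowed.
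\end{thm}

\begin{proof}
Each selected column lies outside the span of the current ones. Hence, almost surely, every run ends with at most $\max\{m,p\}$ indices, and the assertion is clear if $m<K$. We assume from now on that $K\leq m\leq n^{1-a+o(1)}$.

Take the blocks $\Omega_1,\Omega_2,\Omega_3$ as before. Fix an $s$-set $S\subset\Omega_1$ and put $\bm v=s^{-1}\sum_{i\in S}\A_i$. Once $T_0\subset\Omega_2$ is chosen, let $\bm x$ equal $1/s$ on $S$ and on $g$ indices of $T_0$, and zero elsewhere. Then
\[
\bm r^{(t)}=\bm P^\perp_{\Lambda_t}\bm v,\qquad\langle\bm v,\bm r^{(t)}\rangle=\|\bm r^{(t)}\|^2.
\]
Write $\theta_t=\|\A'\bm r^{(t)}\|_\infty$ and $\eta=a/64$.

Almost surely there are no ties in any of the runs considered below. To see this, fix $\Lambda\not\supseteq S$ with $|\Lambda|<m$, and distinct $i,j\notin\Lambda$. Given $\A_\Lambda$, each of $\langle\A_i\pm\A_j,\bm P_\Lambda^\perp\bm v\rangle$ is a nonzero polynomial in the other columns.

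\medskip
\emph{Part I: choice of the prior.} We choose $T_0$ as a function of $\bm v$, the columns outside $S\cup\Omega_3$, and independent auxiliary randomness, so that w.h.p.
\begin{equation}\label{hide}
\|\bm r^{(t)}\|^2\leq\eta\theta_t\quad\text{whenever }t\leq N\text{ and }|\Lambda_t\cap S|\leq s/2.
\end{equation}

Suppose first that $\lim m/m^*<1$. By \eqref{tiny}, we can arrange that $\|\bm r^{(0)}\|^2=o(L)$. The rows added in that argument serve as auxiliary randomness, and deleting them only decreases the distance from $\bm v$ to the range of $\A_{T_0}$. Lemma \ref{inradius} gives $\theta_t\geq\sqrt L\,\|\bm r^{(t)}\|$ for all $t$. The residual norms are nonincreasing, so \eqref{hide} follows.

Suppose now that $\lim m/m^*\geq1$. Then $N=o(K)$, since otherwise $m_N\sim m^*$ along a subsequence. In particular $H=N/s$. Also $m\geq(1+a)K$ for large $n$, because $L\geq a\log\rho$. Since $p\sim K$, the assumption on $m$ gives
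\begin{equation}\label{Delta}
\Delta:=\frac{2KL}{m-p}\geq\frac{\log H}{1-\epsilon}\to\infty.
\end{equation}
Fix $W\subset\Omega_1\setminus S$ with $|W|=2N$, and put
\[
\bm w=\frac\eta{4N}\sum_{j\in W}\A_j.
\]
W.h.p.\ $\|\bm v-\bm w\|^2\leq3m/s$. Choose the $p$-set $T_0\subset\Omega_2$ that minimizes $\|\bm P^\perp_{T_0}(\bm v-\bm w)\|$. Lemma \ref{prior}, with parameter $\min\{a,\epsilon/4\}$, shows that w.h.p.
\begin{equation}\label{decoy}
\|\bm P^\perp_{T_0}(\bm v-\bm w)\|^2\leq C\,\frac ms\,e^{-(1-\epsilon/3)\Delta}.
\end{equation}

We show that the residual stays much larger than this. Fix $\Gamma\subset[n]$ with $|\Gamma|\leq N$ and $|\Gamma\cap S|\leq s/2$. Condition on $\bm v-\bm w$ and on all columns outside $(S\cup W)\setminus\Gamma$. This determines $T_0$ and $\bm P^\perp_{T_0\cup\Gamma}$. Conditionally, $\bm v$ is Gaussian with covariance $\sigma^2\bm I$, where
\[
\frac1{\sigma^2}=\frac{s^2}{|S\setminus\Gamma|}+\frac{(4N/\eta)^2}{|W\setminus\Gamma|}\leq CN.
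\]
The projection has rank at least $d=m-p-N$, and $d\sim m-p\geq cm$. By (F1),
\[
\Prob\big(\|\bm P^\perp_{T_0\cup\Gamma}\bm v\|^2\leq e^{-1}n^{-6N/d}\sigma^2d\big)\leq n^{-3N}.
\]
There are at most $n^{2N}$ sets $\Gamma$, and $(N\log n)/d=o(\Delta)$. So w.h.p., at all the times in \eqref{hide},
\[
\|\bm r^{(t)}\|^2\geq c\,\frac mN\,e^{-o(\Delta)}\geq c\,\frac ms\,e^{-(1-\epsilon+o(1))\Delta},
\]
where the last step uses \eqref{Delta}. By \eqref{decoy}, $\|\bm P^\perp_{T_0}(\bm v-\bm w)\|\leq\|\bm r^{(t)}\|/2$ for large $n$. Consequently
\[
\|\bm r^{(t)}\|^2=\langle\bm w,\bm r^{(t)}\rangle+\langle\bm P^\perp_{T_0}(\bm v-\bm w),\bm r^{(t)}\rangle\leq\frac\eta2\theta_t+\frac12\|\bm r^{(t)}\|^2,
\]
which proves \eqref{hide}.

\medskip
\emph{Part II: a random group of missing columns.} Let $I$ be an independent, uniformly random subset of $S$ of size $\ell=\min\{s,\lceil\log^2n\rceil\}$, and put $\bar{\A}=\ell^{-1}\sum_{i\in I}\A_i$. Condition on a matrix and prior for which \eqref{hide} holds and all of $S$ is selected within $N$ iterations. Let $t$ be the last time with $\Lambda_t\cap I=\emptyset$. With conditional probability $1-o(1)$,
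\begin{equation}\label{sample}
|\Lambda_t\cap S|\leq s/2,\qquad|\langle\bar{\A}-\bm v,\bm r^{(t)}\rangle|\leq\eta\theta_t.
\end{equation}
Both statements are trivial if $\ell=s$. Otherwise, the first fails with probability at most $2^{-\ell}$. For the second, apply Hoeffding's inequality for sampling without replacement \cite{Ho} at each of the at most $m$ steps of the run. The total failure probability is at most $2me^{-\eta^2\ell/2}=o(1)$.

Put $\beta=1-2\eta$. By \eqref{hide} and \eqref{sample}, $|\langle\bar{\A},\bm r^{(t)}\rangle|\leq2\eta\theta_t$. So the index $i\in I$ selected next satisfies
\begin{equation}\label{large}
|\langle\A_i-\bar{\A},\bm r^{(t)}\rangle|\geq\beta\theta_t.
\end{equation}

Now remove the conditioning and fix $I$. Consider the reduced run, in which the algorithm is applied to $\bm v$ and $T_0$ with the columns in $I$ deleted and with no iteration limit. Let $\tilde{\bm r}_j$ be its nonzero residuals, of which there are at most $m$. Let $\tilde\theta_j>0$ be the corresponding largest absolute correlations, and define the seminorm
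\[
\Psi(\bm\gamma)=\max_j\frac{|\langle\bm\gamma,\tilde{\bm r}_j\rangle|}{\tilde\theta_j}.
\]
The two runs agree until an index of $I$ is selected. Hence \eqref{large} implies $\Psi(\A_i-\bar{\A})\geq\beta$.

The seminorm $\Psi$ depends on $\A_I$ only through $\bar{\A}$. It is therefore independent of $\A_i-\bar{\A}$, which has law $N(\bm0,(1-1/\ell)\bm I)$. It follows that
\begin{equation}\label{reduce}
\Prob(\text{all of $S$ is selected within $N$ iterations})\leq\ell\,\Prob(\Psi(\bm\gamma)\geq\beta)+o(1),
\end{equation}
where $\bm\gamma$ is an independent standard Gaussian vector.

\medskip
\emph{Part III: comparison with an independent column.} Add $\bm\gamma$ as a column to the reduced matrix. If $\Psi(\bm\gamma)>1$, then the algorithm selects it at some step. The vector $\bm\gamma$ and the columns in $\Omega_3$ are independent and identically distributed, and they are independent of $\bm v$, $T_0$ and all other columns. So each of them is selected with the same probability. At most $m$ columns are selected, and hence
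\begin{equation}\label{exch}
\Prob(\Psi(\bm\gamma)>1)\leq\frac m{|\Omega_3|+1}\leq\frac{3m}n.
\end{equation}

It remains to pass from the level $1$ to the level $\beta$. Put $\Theta=4\sqrt{\log n}$. Since $\beta\geq1/2$, the probability that $|\langle\bm\gamma,\tilde{\bm r}_j\rangle|\geq\beta\tilde\theta_j$ for some $j$ with $\tilde\theta_j>\Theta\|\tilde{\bm r}_j\|$ is at most $2me^{-\Theta^2/8}=2m/n^2$.

Let $\mathcal E$ be the event that the same inequality holds for some $j$ with $\tilde\theta_j\leq\Theta\|\tilde{\bm r}_j\|$. Take an independent copy $\bm\gamma_1$ of $\bm\gamma$, and put $\bm\gamma_2=\beta\bm\gamma+\sqrt{1-\beta^2}\,\bm\gamma_1$. On $\mathcal E$, choose such a $j$ before drawing $\bm\gamma_1$. Then $\Psi(\bm\gamma_2)>1$ whenever $\langle\bm\gamma_1,\tilde{\bm r}_j\rangle$ has the sign of $\langle\bm\gamma,\tilde{\bm r}_j\rangle$ and modulus greater than $\sqrt{1-\beta^2}\,\tilde\theta_j$. This has conditional probability at least
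\[
\bar\Phi\big(\sqrt{1-\beta^2}\,\Theta\big)\geq n^{-32\eta-o(1)}=n^{-a/2-o(1)}.
\]
The vector $\bm\gamma_2$ is standard Gaussian and independent of $\Psi$, so \eqref{exch} applies to it. Therefore
\[
\Prob(\Psi(\bm\gamma)\geq\beta)\leq\frac{2m}{n^2}+\Prob(\mathcal E)\leq\frac{2m}{n^2}+\frac{3m}n\,n^{a/2+o(1)}\leq n^{-a/2+o(1)}.
\]
Since $\ell\leq\lceil\log^2n\rceil$, the right side of \eqref{reduce} tends to zero.
\end{proof}

\noindent\textbf{Remark 2.} Let $\rho\to\infty$, $K\leq n^{1-a}$ and $N=O(s)$. This includes the $k-g$ iterations allowed in \cite{HSIG,GC}. Then uniform recovery fails w.h.p.\ for every $m=o(KL)$. To see this, apply Theorem \ref{ompnec} with a larger limit $N'$, where $N'/s\to\infty$ so slowly that $m\leq m_{N'}/2$. So, for Gaussian matrices, the additional iterations are necessary to reduce the order $K\log(n/K)$.

\section{Discussion}\label{sec5}

We now compare $m^*$ with what other matrices can achieve, with the condition \eqref{GCcond}, and with recovery without a prior. The first comparison adapts the packing argument of Foucart, Pajor, Rauhut and Ullrich \cite{FPRU}.

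\begin{thm}\label{all}
There is an absolute constant $c>0$ with the following property. Let $2\leq K\leq n$, and let $\A$ be any real $m\times n$ matrix for which \eqref{l1} achieves uniform recovery. Then $m\geq cm^*$.
\end{thm}

\begin{proof}
By \eqref{NSP}, any $K$ columns are linearly independent, so $m\geq K$. On the range of $\A$, define the norm $\|\bm y\|_*=\min\{\|\bm w\|_1:\A\bm w=\bm y\}$. Let $\bm x$ be supported in a $K$-set $U$, and let $S\subseteq U$ index its $s$ entries of largest modulus. If $\A\bm w=\A\bm x$, then \eqref{NSP} with $T_0=U\setminus S$ gives
\[
\|\bm x_S\|_1\leq\|(\bm x-\bm w)_S\|_1+\|\bm w_S\|_1\leq\|\bm w_{U^c}\|_1+\|\bm w_S\|_1\leq\|\bm w\|_1.
\]
Hence $\|\A\bm x\|_*\geq(s/K)\|\bm x\|_1$.

Put $r=\lfloor K/2\rfloor$. There are at least $(n/(4r))^{r/2}$ subsets of $[n]$ of size $r$ whose pairwise intersections have fewer than $r/2$ elements \cite{FPRU}. The images of their indicator vectors lie in the $\|\cdot\|_*$-ball of radius $r$, and their mutual distances exceed $rs/K$. Comparing volumes in the range of $\A$, we get
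\[
\Big(\frac n{4r}\Big)^{r/2}\leq\Big(1+\frac{2K}s\Big)^m\leq(2+\rho)^{2m}.
\]
Thus $m\geq K(L-\log2)/(12\log(2+\rho))$. Together with $m\geq K$ and \eqref{order}, this proves the theorem.
\end{proof}

The same packing explains why \eqref{GCcond} cannot reach the threshold. That condition implies $\delta_K<1/\sqrt2$. The images above then lie in a Euclidean ball of radius $\sqrt{2r}$ and are $\sqrt r/2$ apart, so $m\geq cKL$. By \eqref{order}, $m^*=o(KL)$ whenever $\rho\to\infty$. In this regime both methods achieve uniform recovery with a number of rows for which no matrix satisfies \eqref{GCcond}. A related reduction of the logarithmic term is known for nonconvex $\ell_q$ minimization as $q\to0$ \cite{CS}, whereas both methods here run in polynomial time.

Finally, we determine when a prior lowers the threshold of \eqref{l1}. Suppose that $k=o(n)$, $g/k\to\alpha\in[0,1)$ and $|T_0|/k\to\beta<\infty$. Put $z_0=(1-\alpha)/e$, and let $u_0\in[1/e,1)$ solve $\phi(u_0)=z_0$. The ratio of $m^*$ to $2ek\log(n/k)$ tends to $z_0/z$, where $z$ is evaluated at $\rho=\beta/(1-\alpha)$. Along the curve $z=\phi(u)$, the quantity $\rho=z^{-1}\log(u/z)$ is strictly decreasing in $z$. Hence the limiting ratio is less than one if and only if
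\[
\beta<e\log\frac{u_0}{z_0}.
\]
For priors of size $k$, this means that the accuracy $\alpha$ exceeds approximately $0.213$. This is well below the accuracy $1/2$ in the sufficient conditions of \cite{FMSY,MS}. Solving \eqref{uz} numerically for $|T_0|=k$ gives the following values, to be compared with $2e\approx5.44$ without a prior.
\begin{center}
\begin{tabular}{c|cccc}
$\alpha$ & $0$ & $0.5$ & $0.9$ & $0.99$\\ \hline
$\lim m^*/(k\log(n/k))$ & $6.61$ & $3.83$ & $1.44$ & $0.63$
\end{tabular}
\end{center}

Two questions are not settled here: the best constant in Theorem \ref{all}, and the threshold of $\OMP$ when $H$ stays bounded.

\end{document}
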